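# Which Failure Evidence Can a Markov Score Rank? An Exact Decay Rate for AUROC in the Order of Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov failure detector adds up terms that each read $r+1$ consecutive steps of an episode. Its likelihood fit can miss evidence that is spread over many steps. We ask how much of that evidence the family can rank when its weights are chosen freely. When the pooled steps are independent, evidence of interaction order at least $k$ adds at most $\rho_r^{-k/2+o(k)}$ AUROC per unit of $L^2$ norm, uniformly over horizons, alphabets and weights. For first-order scores the optimal base is the real root of $\rho^3+\rho=4$. For higher orders we give two-sided bounds showing that $\rho_r^{2r+1}\to3$. On parity, with $m=\lceil T/(r+1)\rceil$ and $r\ge1$, the best threshold has advantage $\Theta(m^{-1/2})$, yet the best AUROC exceeds chance by only $2^{-m+O(\log m)}$. Exponential decay persists when successes follow a uniformly mixing Markov chain and failures follow any law with the same $k$-step marginals.

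## 1 Introduction

Runtime failure detectors for robot policies are compared by AUROC. A simple detector turns the policy's activations into a sequence of atoms and scores it with a Markov likelihood ratio. Anonymous (2027), called the source paper below, audits a first-order detector of this kind and identifies a blind spot. If successes have even parity and failures have odd parity, the two Markov projections coincide, although the outcomes are perfectly separable.

That example concerns one way of choosing the weights. Other weights do detect something: a threshold on the number of ones separates the parities with advantage of order $T^{-1/2}$. So is the blind spot a defect of likelihood fitting, or does it belong to every score in the family?

For AUROC it belongs to the family, and we determine how fast it sets in. The contribution of order-$k$ evidence decays exponentially in $k$, with an exact algebraic base for first-order scores (Theorem 2). Parity separates thresholding from ranking exponentially (Theorem 4). The decay survives temporal dependence if successful episodes forget their past (Theorem 5).

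The proofs start from the fact that AUROC sees a score only through its rank. A rank is a combination of functions $U\cdot\overline{\mathbb EU}$, where $U$ is a product of local phases. We show that such a product cannot have both a large mean and much high-order structure, and we find the exact exchange rate at first order.

## 2 Related work

Three lines of work are closest.

**Ranking ceilings.** The unrestricted optimum is classical (Clémençon et al., 2008), and Ushio et al. (2026) study its estimation. Proposition 2 of the source paper treats the KL-projected score on parity. Our bounds cover the whole family.

**Thresholds.** Under a product law, the part of a linear threshold function above order $k$ has norm $O(k^{-1/4})$, which is tight for majority (Peres, 2004; Blais et al., 2010). Averaging thresholds gives the same bound for ranks of additive scores. On the cube, $k$-wise independence fools thresholds with error $k^{-1/2}$ up to logarithms (Diakonikolas et al., 2010). Their best correlation with parity is known (Aspnes et al., 1994). For additive scores with symmetric summands, exponential decay of ranks follows from the exchangeability argument of Dembo et al. (2001). We therefore treat $r=0$ as a baseline. Our subject is overlapping windows, where that symmetry fails.

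**Products of phases.** Gopalan et al. (2015) study products of single-coordinate phases. We borrow their split into high and low total variance, and their ideas of subsampling letters and hashing coordinates. We also use small integer weights (Muroga et al., 1961), spectral samples (Benjamini et al., 1999), signed mixtures (Kerns & Székely, 2006), and Hölder's inequality over independent classes (Janson, 2004). The first two steps of Appendix E follow the approach of Dolgopyat & Sarig (2023). The main new ingredients are Lemmas 8 and 9.

## 3 Preliminaries

**Laws and scores.** The observable $X=(X_1,\dots,X_T)$ has finite alphabets, success law $P_1$ and failure law $P_0$. Put
$$M=\tfrac12(P_1+P_0),\qquad \eta=\frac{p_1}{p_1+p_0},\qquad h=2\eta-1 .$$
AUROC gives half credit to ties. The class $\mathcal C_r$ of *order-$r$ scores* consists of all functions
$$s(x)=\sum_{t=1}^T f_t(x_t,\dots,x_{t+r}),$$
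with arbitrary real tables $f_t$ and windows truncated at $T$. It contains the log-likelihood ratio of any two positive order-$r$ Markov laws. The source paper's Grammar-LLR lies in $\mathcal C_1$.

**Interaction order.** Under a product law, let $E_t$ average over coordinate $t$. The Hoeffding components
$$g_S=\prod_{t\in S}(I-E_t)\prod_{t\notin S}E_t\,g$$
are orthogonal and sum to $g$. Write
$$g^{\ge k}=\sum_{|S|\ge k}g_S,\qquad g^{<k}=g-g^{\ge k},\qquad \|g\|_{(\rho)}^2=\sum_S\rho^{|S|}\|g_S\|_2^2 .$$
If $M$ is a product law, then $h=h^{\ge k}$ exactly when $P_1$ and $P_0$ agree on every set of fewer than $k$ steps. The letter $C$ denotes absolute constants.

## 4 Main results

### 4.1 Background: AUROC in rank form

Let $X,X'$ be independent draws from $M$. The *rank* of a score is $R_s(x)=\mathbb E\,\mathrm{sgn}(s(x)-s(X'))$.

**Lemma 1 (Rank form; standard).** *In $L^2(M)$,*
$$\mathrm{AUROC}(s)=\tfrac12+\langle h,R_s\rangle .$$
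*Moreover, $\langle g,R_s\rangle\le\frac12\mathbb E|g(X)-g(X')|$ for every real $g$.*

Both statements follow from antisymmetry of the sign, the first after substituting $P_1=(1+h)M$ and $P_0=(1-h)M$.

### 4.2 What high-order evidence is worth

Let $\tau_r(k)$ be the supremum of $\|R_s^{\ge k}\|_2$ over all horizons, finite alphabets, product laws $M$ and scores $s\in\mathcal C_r$. For $k\ge1$ it is the smallest constant such that
$$|\mathrm{AUROC}(s)-\tfrac12|\le\tau_r(k)\,\|h\|_2\qquad\text{whenever }h=h^{\ge k}.$$
To see that it is smallest, take $h$ to be a small multiple of $R_s^{\ge k}$. Define the decay base
$$\rho_r=\sup\{\rho\ge1:\ \tau_r(k)=O(\rho^{-k/2})\}.$$

**Theorem 2 (Decay rate of rankable evidence).**

*(i) $\rho_0=2$, and $\rho_1=1.3787\ldots$ is the real root of $\rho^3+\rho=4$.*

*(ii) For every $r\ge0$,*
$$3-\frac1{r+1}\ \le\ \rho_r^{\,2r+1}\ \le\ 4-\rho_r .$$
*In particular, $\rho_r^{2r+1}\to3$.*

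*(iii) For all $r$ and $k$, $\ \tau_r(k)\le C e^{-k/(7(r+1))}$.*

The cubic comes from a rare letter that switches on both windows containing it. If the letter has probability $p$, the resulting phase has an order-one and an order-three component, each of squared norm about $p$. Its constant component loses $2p$ of squared norm, and the mean that multiplies it loses another $2p$. Gain and loss balance at $\rho+\rho^3=4$. The work lies in showing that no arrangement of overlapping windows does better (Appendices B and C).

Splitting $h$ at order $k$ in Lemma 1 gives a ceiling for the family.

**Corollary 3 (Family ceiling).** *If $M$ is a product law, then for every $k\ge1$,*
$$\sup_{s\in\mathcal C_r}\mathrm{AUROC}(s)\le\tfrac12+\mathbb E\big|\eta^{<k}(X)-\eta^{<k}(X')\big|+\tau_r(k).$$

The unrestricted ceiling is $\frac12+\mathbb E|\eta(X)-\eta(X')|$. Up to error $\varepsilon$, Markov scores obey the same bound with the posterior cut off at order $O((r+1)\log(1/\varepsilon))$.

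### 4.3 When a threshold sees what AUROC cannot

Let $b_n=2^{1-n}\binom{n-1}{\lfloor (n-1)/2\rfloor}$. This sequence is nonincreasing, and $b_n\sim\sqrt{2/(\pi n)}$.

**Theorem 4 (Parity under the best weights).** *Let $P_1$ and $P_0$ be uniform on the even and odd paths in $\{0,1\}^T$, and let $m=\lceil T/(r+1)\rceil\ge2$.*

*(i) The maximum of $P_1(s>\theta)-P_0(s>\theta)$ over $s\in\mathcal C_r$ and $\theta\in\mathbb R$ is $b_m$.*

*(ii) For $r\ge1$,*
$$2^{-m-1}b_{m+1}\ \le\ \max_{s\in\mathcal C_r}\mathrm{AUROC}(s)-\tfrac12\ \le\ C\,m^3(\log m)\,2^{-m}.$$
*For $r=0$ the excess is $2^{-T}b_T$ when $T$ is odd and $0$ when $T$ is even.*

A ROC curve can therefore rise polynomially far above the diagonal, while the signed area between the two is exponentially small for every choice of weights.

### 4.4 When the steps are dependent

Call a Markov law *$\gamma$-mixing*, for $0<\gamma\le1$, if there are laws $\nu_t$ such that $X_1\sim\nu_1$ and
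$$\gamma\,\nu_t(b)\le \Pr(X_t=b\mid X_{t-1}=a)\le\gamma^{-1}\nu_t(b)\qquad\text{for all }t\ge2,\ a,\ b .$$

**Theorem 5 (Mixing successes, arbitrary failures).** *Let $P_1$ be $\gamma$-mixing, and let $P_0$ be any law that agrees with $P_1$ on every set of at most $k$ steps. If $s\in\mathcal C_r$ has $d$ table entries in total, then*
$$|\mathrm{AUROC}(s)-\tfrac12|\le C\,d\log(2T)\,e^{-c_\gamma k/(r+1)},$$
*where $c_\gamma>0$ depends only on $\gamma$. A table shared across time is counted once.*

For a homogeneous first-order grammar on $K$ atoms, $d=O(K^2)$. Agreement on $O_\gamma(\log K+\log\log T+\log(1/\varepsilon))$ steps then holds every such grammar within $\varepsilon$ of chance.

**Example 1 (One remembered bit breaks the decay).** Let successes be uniform bit strings $B_1,\dots,B_T$, and let failures be uniform on odd strings. Take
$$s=B_1\big(B_2+\dots+B_T-\lfloor T/2\rfloor+\tfrac12\big).$$
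One of $\pm s$ has AUROC at least $\frac12+b_{T-1}/16$ (Appendix D). This score is quadratic, so low degree cannot replace locality. With the observable $X_t=(B_1,B_t)$, the score lies in $\mathcal C_0$, the success law is Markov, and the two laws agree on any $T-2$ steps. So mixing cannot be dropped either.

## 5 Discussion, limitations, and conclusion

Under either hypothesis, training a Markov score directly for AUROC cannot recover high-order evidence. The family has to change, and Example 1 shows that one bit of long-range memory can be worth more than any fixed increase in window length. Theorem 4 also gives a reason to report operating points alongside AUROC.

**Limitations.** The exact base is proved only for $r\le1$. We conjecture that $\rho_r^{2r+1}+\rho_r=4$ for every $r$. Theorem 2 needs a product pooled law, and Theorem 5 excludes absorbing termination symbols. The polynomial prefactors are large, so these are rates rather than numerical certificates for the source paper's audit. No experiments are reported.

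## A Two reductions

**Lemma 6 (From signs to phases).** *Let $s$ be a sum of $n$ table lookups with $d$ entries in total. There are finitely many scores $s_l$, using the same lookups with other real entries, such that*
$$\mathrm{sgn}(s(x)-s(x'))=\sum_l c_l\,e^{is_l(x)}e^{-is_l(x')},\qquad \sum_l|c_l|\le Cd\log(2n).$$

*Proof.* Let $w\in\mathbb R^d$ list the entries. Each difference $s(x)-s(x')$ equals $w\cdot v$ for some $v\in\mathbb Z^d$ with $\|v\|_1\le2n$.

For every integer vector $v$ in this ball, require $w'\cdot v\ge1$, $=0$ or $\le-1$ according to the sign of $w\cdot v$. The resulting polyhedron contains a multiple of $w$. It contains no line, since the unit vectors occur among the $v$, so it has a vertex. By Cramer's rule and Hadamard's inequality, a positive multiple $w''$ of this vertex is integral with entries at most $(2n+1)^d$ in absolute value. Hence $|w''\cdot v|\le W:=(2n+1)^{d+1}$.

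Expand the sign function on $\{-W,\dots,W\}$ in characters modulo $2W+1$. The constant coefficient vanishes. Geometric summation bounds the coefficient at frequency $l$, for $0<|l|\le W$, by $1/|l|$. The total is at most $2(1+\ln W)$. ∎

**Lemma 7 (From many letters to few).** *Let $M=\bigotimes_{t=1}^nM_t$. Define a random product law $\mu$ independently across coordinates. With probability $1/(n+2)$, let $\mu_t$ be the point mass at one draw from $M_t$. Otherwise let it be the empirical law of $n+1$ draws. Let $\epsilon=(-1)^J$, where $J$ counts coordinates of the first kind. Then*
$$M\otimes M=(1+2/n)^n\,\mathbb E[\epsilon\,\mu\otimes\mu].$$
*Moreover, $\mathbb E\|g\|_{(y),\mu}^2\le e^2\|g\|_{(y),M}^2$ for real $g$ and $\frac12\le y\le1$.*

*Proof.* Let $\Delta_t$ be the law of $(X_t,X_t)$. In one coordinate, the signed mean of $\mu_t\otimes\mu_t$ is $\frac n{n+2}M_t\otimes M_t$. Taking products gives the identity.

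The unsigned mean is $\frac2{n+2}\Delta_t+\frac n{n+2}M_t\otimes M_t$. Now $\|g\|_{(y),M}^2$ is the mean of $g(x)g(x')$ under $\bigotimes_t(y\Delta_t+(1-y)M_t\otimes M_t)$, and likewise for $\mu$. Therefore $\mathbb E\|g\|_{(y),\mu}^2=\|g\|_{(y'),M}^2$, where
$$y'=y+\frac{2(1-y)}{n+2}\le y\Big(1+\frac2n\Big).$$
All components have order at most $n$, which gives the inequality. ∎

## B The spectrum of a local phase

Fix a product law and let $U=e^{is}$ with $s\in\mathcal C_r$. Since $|U|=1$, the weights $\|U_S\|_2^2$ define a random set $\mathsf S$. Put
$$\xi_t=\mathbf 1\{t\in\mathsf S\},\qquad p_t=\mathbb E\xi_t,\qquad \zeta_t=\max(\xi_{t-r},\dots,\xi_t),\qquad \mathcal F_t=\sigma(\xi_j:j\le t),$$
with $\xi_t=0$ outside $1,\dots,T$.

**Lemma 8 (Two delayed constraints).** *For every $t$,*
$$\mathbb E[\xi_t\mid\mathcal F_{t-2r-1}]=p_t,\qquad \mathbb E[\zeta_t\mid\mathcal F_{t-r-1}]\ge p_t. \tag{1}$$

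*Proof.* Let $\mathcal E\in\mathcal F_a$ with $a\le t-r-1$, and let $\Pi$ project onto the components indexed by sets in $\mathcal E$. This operator acts only on $x_1,\dots,x_a$.

Factor $U=U^-U^+$, where $U^-$ collects the windows ending before $t$. The factor $U^+$ does not involve $x_{\le a}$. Thus $\Pi U=GU^+$, where $G=\Pi U^-$ depends only on $x_{<t}$ and $\mathbb E|G|^2=\Pr(\mathcal E)$. The function $g=|E_tU^+|=|E_tU|$ depends only on the coordinates within distance $r$ of $t$, other than $x_t$. It satisfies $\mathbb Eg^2=1-p_t$.

Factoring out the windows that miss $[1,a]$ shows that $|G|$ depends only on $x_{\le a+r}$. If $a=t-2r-1$, it is therefore independent of $g$, and
$$\Pr(\mathcal E,\xi_t=0)=\mathbb E\big[|G|^2g^2\big]=\Pr(\mathcal E)(1-p_t).$$

For $a=t-r-1$, let $E_J$ average over $J=[t-r,t-1]$. By Cauchy–Schwarz,
$$|E_JE_t\Pi U|^2\le (E_J|G|^2)(E_Jg^2).$$
The first factor depends only on $x_{<t-r}$, and the second only on $x_{>t}$. Taking expectations gives $\Pr(\mathcal E,\zeta_t=0)\le\Pr(\mathcal E)(1-p_t)$. ∎

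**Lemma 9 (Mean against spectrum).** *We have $\|U\|_{(\rho)}\,|\mathbb EU|\le1$ in each of two cases:*

*(a) $\rho^{2r+1}=3-\frac1{r+1}$;*

*(b) $r=1$ and $\rho^3+\rho=4$.*

*Proof.* Iterate the second part of (1) along each residue class modulo $r+1$, and take the geometric mean of the resulting bounds. This gives
$$|\mathbb EU|^2=\Pr(\mathsf S=\varnothing)\le\prod_t(1-p_t)^{1/(r+1)}.$$
Since $\|U\|_{(\rho)}^2=\mathbb E\rho^{|\mathsf S|}$, it suffices to prove
$$\mathbb E\rho^{|\mathsf S|}\le\prod_t(1-p_t)^{-1/(r+1)}. \tag{2}$$

**Case (a).** By (1), the $\xi_t$ are independent within each residue class modulo $w=2r+1$. Hölder's inequality gives
$$\mathbb E\rho^{|\mathsf S|}\le\prod_t\big(1+(\rho^w-1)p_t\big)^{1/w}\le\exp\Big(\frac{\sum_tp_t}{r+1}\Big),$$
which implies (2).

**Case (b).** We bound $\rho^{|\mathsf S|}$ pointwise by a combination of the two quantities that (1) controls. Set
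$$z=\rho-1,\qquad \alpha=2-\rho\approx0.6212,\qquad \beta=\alpha-\tfrac12\approx0.1212,\qquad \delta=\alpha-z\rho\approx0.0989 .$$
Then $\alpha=z+2\beta$, and the cubic gives $\alpha+\delta=z\rho^2$. Let $V_t=\rho^{\sum_{j\le t}\xi_j}$, and define
$$A_t=(\alpha+\delta\xi_{t-3})V_{t-3},\qquad B_t=\beta(1-\xi_{t-2})\Big(1-\tfrac12(1-\xi_{t-4})\xi_{t-3}\Big)V_{t-3}.$$
Here $A_t$ is $\mathcal F_{t-3}$-measurable, and $B_t\ge0$ is $\mathcal F_{t-2}$-measurable. We claim that, for all $n$ and $t$,
$$V_n\le1+\sum_{t=1}^n(A_t\xi_t-B_t\zeta_t), \tag{3}$$
$$A_t-B_t\le\tfrac12V_{t-2}+\tfrac13\xi_{t-3}V_{t-6}. \tag{4}$$

*Proof of (3).* We have $V_t-V_{t-1}=zV_{t-1}\xi_t$ and $\zeta_t=\xi_{t-1}+(1-\xi_{t-1})\xi_t$. Also $B_{t+1}=0$ when $\xi_{t-1}=1$. So it is enough to show $\sum_{t\le n}\xi_tD_t\ge0$, where
$$D_t=A_t-zV_{t-1}-(1-\xi_{t-1})(B_t+B_{t+1}).$$
Direct substitution gives these lower bounds.

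| $\xi_{t-3}\xi_{t-2}\xi_{t-1}$ | 000 | 100 | 010 | 110 | 001 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| $D_t/V_{t-3}\ge$ | $0$ | $\delta$ | $\delta-\beta\rho/2$ | $2\delta-\beta\rho$ | $\delta$ | $2\delta$ | $-\delta$ | $0$ |

Since $\beta\rho<0.168<2\delta$, only the entry for 011 is negative. In that case $\xi_{t-1}=1$, the pattern at time $t-1$ is 001 or 101, and $V_{t-4}=V_{t-3}$. Hence $D_{t-1}+D_t\ge0$, which proves (3).

*Proof of (4).* Consider $(A_t-B_t-\frac12V_{t-2})/V_{t-3}$ according to the value of $\xi_{t-3}\xi_{t-2}$.

- For 00 it is $0$, and for 01 it is $\alpha-\rho/2<0$.
- For 11 it is $\alpha+\delta-\rho/2<0.031$.
- For 10 with $\xi_{t-4}=1$ it is $\delta<0.099$.
- For 10 with $\xi_{t-4}=0$ it is $\delta+\beta/2<0.16$.

The ratio $V_{t-3}/V_{t-6}$ is at most $\rho^3<2.63$. In the last case it is at most $\rho^2<1.91$. This proves (4).

*Conclusion.* Let $Z_t=\mathbb EV_t$. Take expectations in (3), then apply (1), (4), and (1) again:
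$$Z_n\le H_n:=1+\sum_{t=1}^np_t\big(\tfrac12Z_{t-2}+\tfrac13p_{t-3}Z_{t-6}\big).$$
The sequence $H_t$ is nondecreasing, so
$$\frac{H_t}{H_{t-1}}\le1+\frac{p_t}2+\frac{p_tp_{t-3}}3\le\Big(1+\frac{p_t}2+\frac{p_t^2}6\Big)\Big(1+\frac{p_{t-3}^2}6\Big).$$
Multiplying and regrouping gives
$$Z_T\le\prod_t\Big(1+\frac{p_t}2+\frac{p_t^2}3+\frac{p_t^3}{12}+\frac{p_t^4}{36}\Big).$$
Each factor is dominated coefficientwise by
$$(1-p)^{-1/2}=1+\tfrac12p+\tfrac38p^2+\tfrac5{16}p^3+\tfrac{35}{128}p^4+\cdots .$$
This proves (2). ∎

## C Proof of Theorem 2

**Step 1: removing the alphabet.** Let $\rho\in(1,2]$ be as in Lemma 9, and let the horizon be $n$. On the support of a law $\mu$ from Lemma 7, the score has at most $n(n+1)^{r+1}$ table entries. Lemma 6, Cauchy–Schwarz and Lemma 9 give, for every real $g$,
$$\big|\mathbb E_{\mu\otimes\mu}[g(X)\,\mathrm{sgn}(s(X)-s(X'))]\big|\le C(n+1)^{r+3}\|g\|_{(1/\rho),\mu}.$$
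Averaging with Lemma 7 gives the same inequality under $M$, with an extra factor $e^3$. By duality,
$$\|R_s\|_{(\rho)}\le C(n+1)^{r+3}. \tag{5}$$

**Step 2: removing the horizon.** We fold time onto a short path. Fix $k\ge2$, and put $\kappa=1/(2k^2)$ and $L=2\kappa^{-3}$. Let $w_1$ be uniform on $\mathbb Z_{2L}$. Let the increments $w_{t+1}-w_t$ be independent of $w_1$ and of each other, equal to $0$ with probability $\kappa$ and to $1$ otherwise. Let $\varphi(t)\in\{0,\dots,L\}$ be the distance from $w_t$ to $0$.

For $t<t'$, a collision $\varphi(t)=\varphi(t')$ requires $w_t=\pm w_{t'}$.

- The event $w_t=-w_{t'}$ has probability at most $1/L$, by uniformity of $w_1$.
- If $t'-t<2L$, the event $w_t=w_{t'}$ has probability at most $\kappa$.
- Otherwise, condition on all but $L$ of the intervening increments. The event $w_t=w_{t'}$ then has probability at most the largest atom of $\mathrm{Bin}(L,\kappa)$, which is at most $(L\kappa(1-\kappa))^{-1/2}\le\kappa$.

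So each collision has probability at most $k^{-2}$. Consequently $\varphi$ is injective on any given $k$-set with probability at least $\frac12$.

Merge the coordinates in each fiber of $\varphi$ into one. The $L+1$ new coordinates are independent. Since $|\varphi(t+1)-\varphi(t)|\le1$, the score still has order $r$, and its rank is unchanged. An old component indexed by $S$ becomes part of the new component indexed by $\varphi(S)$. By (5),
$$\|R_s^{\ge k}\|_2^2\le2\,\mathbb E_\varphi\sum_{|\varphi(S)|\ge k}\|(R_s)_S\|_2^2\le C(16k^6+2)^{2r+6}\rho^{-k}.$$
Thus $\rho_r\ge\rho$. This gives the lower bounds on $\rho_r$ in (i) and (ii).

**Step 3: the matching construction.** Let $1<\rho<\rho_r$. By the definition of $\rho_r$, the norms $\|R_s\|_{(\rho)}$ are bounded uniformly over all product laws and all $s\in\mathcal C_r$.

The same holds for the shifted ranks $R_{s,a}(x)=\mathbb E\,\mathrm{sgn}(s(x)+a-s(X'))$. Indeed, append a fair bit $x_0$. The rank of $s+ax_0$, restricted to $x_0=1$, is $\frac12(R_s+R_{s,a})$. This restriction increases the norm by a factor of at most $\sqrt2$.

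Now take $n$ disjoint groups of $2r+1$ consecutive independent coordinates. In group $j$, the middle coordinate is $\omega_j\sim\mathrm{Bern}(p)$ and the others are fair signs. Let $\chi_j^-$ and $\chi_j^+$ be the products of the $r$ signs on either side. Set
$$s=\sum_j\omega_j(\chi_j^-+\chi_j^+)\in\mathcal C_r,\qquad U=e^{i\pi s/2}=\prod_j\big(1-\omega_j-\omega_j\chi_j^-\chi_j^+\big).$$

On the integers $|v|\le4n$, the function $e^{i\pi v/2}$ is a combination of functions $\mathrm{sgn}(v+a)$ with total coefficient mass $O(n)$. Hence $U\,\overline{\mathbb EU}$ is such a combination of shifted ranks, and $\|U\|_{(\rho)}|\mathbb EU|=O(n)$.

On the other hand, $\|U\|_{(\rho)}^2|\mathbb EU|^2=G(p)^n$. For $r\ge1$,
$$\begin{aligned}G(p)&=(1-p)^2\big[(1-p)^2+(\rho+\rho^{2r+1})p(1-p)+\rho^{2r}p^2\big]\\&=1+(\rho+\rho^{2r+1}-4)p+O(p^2).\end{aligned}$$
For $r=0$ the factor of $U$ is $1-2\omega_j$, and $G(p)=1+4(\rho-2)p+O(p^2)$.

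We must have $G(p)\le1$ for every $p$, so $\rho+\rho^{2r+1}\le4$ in both cases. Letting $\rho\uparrow\rho_r$ completes (i) and (ii).

**Step 4: uniformity in $r$.** Merge consecutive blocks of $r+1$ steps. The score becomes first-order, and any $k$ steps meet at least $k/(r+1)$ blocks. Thus $\tau_r(k)\le\tau_1(\lceil k/(r+1)\rceil)$. Since $\frac12\ln\rho_1>\frac17$, part (iii) follows. ∎

## D Proof of Theorem 4 and Example 1

Here $M$ is uniform, and $h=\chi$ is the parity character. We use two facts about $n$ fair signs $\sigma_i$ with product $\chi_n$.

First, every $\pm1$-valued linear threshold function $g$ satisfies
$$|\mathbb Eg\chi_n|\le b_n. \tag{6}$$
For each $i$, the left side is at most the probability that flipping $\sigma_i$ changes $g$. That probability is $|\mathbb Eg\sigma_i|$, and these numbers sum to at most $\mathbb E|\sum_i\sigma_i|=nb_n$. A middle threshold on the number of minus signs attains (6), because $\sum_{j\le a}(-1)^j\binom nj=(-1)^a\binom{n-1}a$.

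Second, for $s=w\cdot\sigma$,
$$\langle\chi_n,R_s\rangle=2^{-n}\,\mathbb E[\chi_n\,\mathrm{sgn}(w\cdot\sigma)]. \tag{7}$$
To see this, condition on the set where $\sigma$ and $\sigma'$ differ, which is independent of $\sigma$. Unless it contains every coordinate, $\chi_n$ averages to zero.

**Part (i).** Call the $m$ bits at times $1,\,r+2,\,2r+3,\dots$ pivots. Each window contains at most one. After the other bits are fixed, $s$ is affine in the pivots, so (6) gives the upper bound. Thresholding a signed sum of $m$ block parities attains it.

**Part (ii), lower bound.** For $r\ge1$, split the path into $n$ nonempty blocks of length at most $r+1$, where $n\in\{m,m+1\}$ is odd. Apply (7) to the sum of the block parities, with the appropriate overall sign.

For $r=0$, (6) and (7) give the exact value, since $\mathrm{sgn}(w\cdot\sigma)$ is an average of two threshold functions. The expectation in (7) vanishes for even $n$ under $\sigma\mapsto-\sigma$.

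**Part (ii), upper bound.** Let $z_i$ be the $i$th pivot, and let $y_i$ collect the non-pivot bits directly following it. Then
$$s=\sum_{i=1}^m f_i(y_{i-1},z_i,y_i),$$
with $y_0$ constant. Let $U=\prod_iu_i(y_{i-1},z_i,y_i)$ be a product of phases. Give the $y_i$ any product law, and keep the pivots fair and independent of them. Put
$$a_i=|E_{z_i}u_i|,\qquad a_i'=|E_{z_i}(-1)^{z_i}u_i|,\qquad\text{so that}\quad a_i^2+a_i'^2=1 .$$
Cauchy–Schwarz between the odd and even indices gives $|\mathbb EU|\le\prod_i\|a_i\|_2$ and $|\mathbb E\chi U|\le\prod_i\|a_i'\|_2$. Therefore
$$|\mathbb EU|\,|\mathbb E\chi U|\le2^{-m}.$$
Apply the identity of Lemma 7 to the $y_i$ alone, leaving at most $2m(m+1)^2$ table entries. Lemma 6 then gives the stated bound. ∎

**Example 1.** With the rank taken under the uniform law, $2\,\mathrm{AUROC}(s)-1=\langle\chi,R_s\rangle$. Split according to $(B_1,B_1')$.

- The cases with $B_1=0$ contribute zero.
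- The case $(1,0)$ contributes $\pm\frac14b_{T-1}$.
- By (7), the case $(1,1)$ contributes at most $\frac142^{1-T}b_{T-1}$ in absolute value.

Hence $|\langle\chi,R_s\rangle|\ge b_{T-1}/8$ for $T\ge2$. ∎

## E Proof of Theorem 5

The mean of $\mathrm{sgn}(s(X)-s(X'))$ is $2\,\mathrm{AUROC}(s)-1$ under $P_1\otimes P_0$, and zero under $P_1\otimes P_1$. By Lemma 6, it suffices to prove
$$|\mathbb E_1U|\;|\mathbb E_0U-\mathbb E_1U|\le Ce^{-c_\gamma k/(r+1)} \tag{8}$$
for every $U=e^{is}$ with $s\in\mathcal C_r$.

Merge blocks of $r+1$ steps. The block chain is $\gamma$-mixing: for its reference law, draw the first letter from the old reference law and continue with the chain. Now $U=\prod_tu_t(x_t,x_{t+1})$, and the two laws agree on any $\ell=\lfloor k/(r+1)\rfloor$ coordinates. Pad both ends with constant coordinates. Under the product reference law $\nu=\bigotimes_t\nu_t$, put
$$p_t=1-\|E_tU\|_2^2,\qquad\lambda=\sum_tp_t .$$

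**Step 1: large $\lambda$ makes the mean small.** The operators
$$L_tf(a)=\mathbb E_1[u_t(a,X_{t+1})f(X_{t+1})\mid X_t=a]$$
are contractions in the supremum norm. Given $X_{t-2}$, the law of the next three coordinates dominates $\gamma^3\nu_{t-1}\otimes\nu_t\otimes\nu_{t+1}$. Therefore
$$\|L_{t-2}L_{t-1}L_t\|\le1-\gamma^3+\gamma^3\,\mathbb E_\nu|E_tU|\le1-\gamma^3p_t/2 .$$
Multiplying along the best residue class modulo $3$ gives
$$|\mathbb E_1U|\le e^{-\gamma^3\lambda/6}. \tag{9}$$

**Step 2: rewriting $U$ with small angles.** For an anchor path $y$, define $\theta_t\in[-\pi,\pi]$ by
$$e^{i\theta_t}=U(x_{\le t},y_{>t})/U(x_{<t},y_{\ge t}).$$
For fixed $y$, the angle $\theta_t$ depends only on $(x_{t-1},x_t)$, and $U(x)=U(y)e^{i\sum_t\theta_t}$.

For independent $x,y\sim\nu$ we have $\mathbb E|e^{i\theta_t}-1|^2=2p_t$. Since $|\theta|\le\frac\pi2|e^{i\theta}-1|$, we can fix $y$ so that
$$\sum_t\sigma_t^2\le5\lambda,\qquad\text{where }\sigma_t=\|\theta_t\|_{L^2(\nu)} .$$
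Put $\Theta=\sum_t(\theta_t-\mathbb E_1\theta_t)$. Then $U$ equals $e^{i\Theta}$ times a constant of modulus one.

**Step 3: exponential moments.** Split $\Theta$ into its even-index and odd-index parts. For either part, take the Doob martingale under $P_1$ that reveals two coordinates at a time, ending at indices $t$ of that parity.

The upper mixing bound gives $\mathbb E_1[\theta_j^2\mid X_{j-2}]\le\sigma_j^2/\gamma^2$. The lower bound makes each transition contract oscillations by the factor $1-\gamma$. So the increment at $t$ has conditional $L^2$ norm at most
$$v_t=\frac{\sigma_t}\gamma+\frac2\gamma\sum_{j\ge t+2}(1-\gamma)^{j-t-2}\sigma_j .$$
It is also bounded by a constant $C_\gamma$, since $|\theta_j|\le\pi$. Young's convolution inequality gives $\sum_tv_t^2\le C_\gamma\lambda$. Apply $e^u\le1+u+u^2e^{|u|}$ to the increments, and combine the two parts by Cauchy–Schwarz. After enlarging $C_\gamma$,
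$$\mathbb E_1\cosh(2\Theta)\le e^{C_\gamma\lambda}.$$

**Step 4: small $\lambda$ makes the two means agree.** Let $q$ be the largest even integer with $2q\le\ell$. If $q=0$, then (8) is trivial. Otherwise, each power $\Theta^j$ with $j\le q$ is a sum of functions of at most $\ell$ coordinates, so it has the same mean under both laws. Taylor's formula gives
$$|\mathbb E_0U-\mathbb E_1U|\le\frac{2\,\mathbb E_1\Theta^q}{q!}\le2^{1-q}e^{C_\gamma\lambda}. \tag{10}$$

If $C_\gamma\lambda\le\frac q2\ln2$, then (10) bounds the left side of (8) by $2^{1-q/2}$. Otherwise (9) bounds it by $2\exp(-\gamma^3q\ln2/(12C_\gamma))$. Since $q\ge k/(2(r+1))-3$, this proves (8). ∎
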